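\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Classification of reversible elliptical proposals\\
and uniqueness of the MpCN algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random-walk, preconditioned Crank-Nicolson (pCN) and mixed pCN (MpCN)
proposals are reversible, and each is a state-dependent shift and rescaling of
a fixed spherical noise. We determine all smooth proposals with these two
properties in dimension $d\ge2$, apart from those whose centre and shape are
both constant. Each is generated by a symmetric biquadratic polynomial, and
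unless it is a generalized random walk, its noise is Gaussian or Student. Among
them, MpCN is the only one, up to a reflection, under which $\log\|x\|^2$ is a
symmetric random walk. Under a sharp growth condition on the condition number
of the scale matrix, we also determine which of them are geometrically ergodic
for all targets with polynomial tails.
\end{abstract}

\section{Introduction}

A Metropolis-Hastings (MH) algorithm is particularly simple when its proposal
is reversible with respect to some reference measure, since the acceptance
ratio then involves only the density of the target relative to that measure.
\citet{K17} compared three such algorithms on $\R^d$: random-walk Metropolis
(RWM), pCN, and the MpCN algorithm of \citet{K18}. Of the three, only MpCN is
geometrically ergodic for targets with polynomial tails. The proof rests on the
fact that $\log\|x\|^2$ is a symmetric random walk under the MpCN proposal.

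All three proposals have the form
\begin{equation}\label{eq:proposal}
 x^*\leftarrow\mu(x)+\Sigma(x)^{1/2}w
\end{equation}
with a fixed spherically symmetric noise $w$. It is natural to ask what other
reversible proposals of this form exist, and whether any of them can do what
MpCN does. For instance, the noise of MpCN is Student with exactly $d$ degrees
of freedom. Could another noise serve, with a better choice of $\mu$ and
$\Sigma$?

Several further reversible proposals have been constructed. They include the
Student autoregressions of \citet{TPK} and \citet{GKS}, the Haar mixtures of
\citet{KS}, and the matrix MpCN kernel of \citet{BK}. For a given reversible
proposal, \citet{KR} give sufficient conditions for a spectral gap. The
converse results known to us fix either the coefficients or the noise.
\citet{W} showed that reversible stationary linear autoregressions are
Gaussian, and \citet[Proposition E.1]{CVB} characterize the reversible linear
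Gaussian proposals. The theory of conditionally specified distributions
describes the joint laws whose conditionals belong to a \emph{prescribed}
family, such as the normal or Student family; see \citet{GM} and \citet{ACS}.
For unspecified location-scale families, a problem that goes back to
\citet{Na}, \citet{ISV} derive a necessary differential equation in the scalar
case.

Here the centre, the scale matrix, the noise and the reference measure are all
unknown. We call \eqref{eq:proposal} an \textbf{elliptical proposal}; the
regularity assumptions are in Definition \ref{def:elliptical}. It is
\textbf{degenerate} if $\mu$ is constant and $\Sigma(x)$ is a scalar multiple
of a constant matrix. This case has to be set aside, because the independence
proposal is reversible for every noise. The following theorem collects our
results. Its three parts are proved in Sections \ref{sec:class}, \ref{sec:rw}
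and \ref{sec:erg}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $Q(x,\dif y)=q(x,y)\dif y$ be a non-degenerate elliptical
proposal which is reversible with respect to a non-zero $\sigma$-finite measure.
\begin{description}
\item[Classification] There is a polynomial $B(x,y)=B(y,x)$, of degree at most
two in each of $x$ and $y$, such that one of the following holds.
\begin{itemize}
\item[(I)] $(y-\mu(x))^\top\Sigma(x)^{-1}(y-\mu(x))=B(x,y)$.
\item[(II)] The noise is Gaussian and $q(x,\cdot)\propto\exp(-B(x,\cdot)/2)$.
\item[(III)] The noise is Student with $\nu>0$ degrees of freedom and
$q(x,\cdot)\propto B(x,\cdot)^{-(d+\nu)/2}$.
\end{itemize}
Conversely, every elliptical proposal of these types is reversible.

\item[Random walk property] The law of $\log\|x^*\|^2-\log\|x\|^2$ is symmetric
and independent of $x$ if and only if $Q$ is the MpCN proposal followed by a
fixed symmetric orthogonal matrix.

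\item[Heavy tails] Suppose that the condition number of $\Sigma(x)$ is
$o(\|x\|^2)$ as $x\to\infty$. The MH kernel is geometrically ergodic for all
the targets $\pi_\alpha(x)\propto(1+\|x\|^2)^{-\alpha/2}$, $\alpha>d$, if and
only if, in suitable affine coordinates,
\begin{equation}\label{eq:student}
 x^*\leftarrow Lx+\{c_0+x^\top(I_d-L^2)x\}^{1/2}\,\frac{w}{\chi_\nu},
 \qquad w\sim N_d(0,I_d),
\end{equation}
where $\nu>0$, $c_0\ge0$, $L$ is symmetric, $L^2\le I_d$ and $L^2\ne I_d$. In
that case it is geometrically ergodic for the whole heavy-tailed class of
Definition \ref{def:heavy}.
\end{description}
\end{theorem}

MpCN is the case $L=\rho^{1/2}I_d$, $c_0=0$, $\nu=d$ of \eqref{eq:student}. The
growth condition in the last part holds for every proposal with a scalar step
size and a fixed preconditioner. It cannot be relaxed to $O(\|x\|^2)$
(Proposition \ref{pro:sharp}), and we do not know whether Student noise remains
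necessary without it. The theorem should be compared with \citet{L}, who showed
that position-dependent Gaussian proposals, with no reversibility requirement,
can be geometrically ergodic for polynomial tails on $\R$.

Section \ref{sec:rev} deals with the proposals alone. Its main step is to show
that reversibility forces first the derivative of the log noise profile, and
then the centre and the shape, to be rational functions. Section \ref{sec:erg}
deals with ergodicity.

We use the following notation. The variable $\chi_\nu$ is the square root of a
chi-squared variable with $\nu$ degrees of freedom, independent of everything
else. For vectors, $v\wedge v'=0$ means that $v$ and $v'$ are linearly
dependent. The letters $C$ and $\delta$ denote positive constants that may
change from line to line, and $f\asymp f'$ means $C^{-1}f\le f'\le Cf$. A
polynomial divides a vector if it divides each component.

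\section{Reversible elliptical proposals}\label{sec:rev}

In this section we define the class of proposals, find its reversible members,
and identify MpCN among them. Throughout, $d\ge2$.

\subsection{Metropolis-Hastings kernels with elliptical proposals}\label{sec:def}

The MpCN proposal has no density at $x=0$. We therefore work on a set
$D\subset\R^d$ with finite complement.

\begin{definition}[Elliptical proposal]\label{def:elliptical}
Let $\mu:D\to\R^d$ and $\Sigma:D\to\R^{d\times d}$ be of class $C^3$, with
$\Sigma(x)$ symmetric and positive definite. Let $w$ have density
$g(\|w\|^2)$, where $g:[0,\infty)\to(0,\infty)$ is continuous, and is of class
$C^3$ with $g'<0$ on $(0,\infty)$. The kernel $Q$ defined by
\eqref{eq:proposal} is an elliptical proposal.
\end{definition}

Put $A=\Sigma^{-1}$. The density of $Q$ is
\[
 q(x,y)=\det A(x)^{1/2}g(S(x,y)),\qquad
 S(x,y)=(y-\mu(x))^\top A(x)(y-\mu(x)).
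\]
We call $A/\tr A$ the \textbf{shape}, so that $Q$ is degenerate when $\mu$ and
the shape are both constant. We call $Q$ \textbf{reversible} if
$\tilde\Pi(\dif x)Q(x,\dif y)$ is symmetric for some non-zero $\sigma$-finite
measure $\tilde\Pi$ on $D$. These notions are invariant under invertible affine
changes of coordinates.

A \textbf{symmetric biquadratic} is a polynomial $B(x,y)=B(y,x)$ of degree at
most two in $y$. We write
\[
 B(x,y)=y^\top G(x)y-2b(x)^\top y+B(x,0),
\]
where the entries of $G$ and $b$ are polynomials of degree at most two. If $G$
is positive definite on $D$, then
\[
 B(x,y)=(y-\mu(x))^\top G(x)(y-\mu(x))+c(x),\qquad
 \mu=G^{-1}b,\quad c(x)=\min_yB(x,y).
\]
Such a polynomial generates elliptical proposals with centre $\mu$ in three
ways.
\begin{center}
\begin{tabular}{c|ccccc}
type&condition on $D$&$q(x,\cdot)\propto$&noise&$\Sigma$&density of $\tilde\Pi$\\
\hline
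(I)&$c=0$&$g(B)$&arbitrary&$G^{-1}$&$(\det G)^{-1/2}$\\
(II)&none&$e^{-B/2}$&$N_d(0,I_d)$&$G^{-1}$&$(\det G)^{-1/2}e^{-c/2}$\\
(III)&$c>0$&$B^{-(d+\nu)/2}$&$N_d(0,I_d)/\chi_\nu$&$c\,G^{-1}$&
$(\det G)^{-1/2}c^{-\nu/2}$
\end{tabular}
\end{center}
In each row the last entry is proportional to the integral in $y$ of the
symmetric function in the third column. Hence all these proposals are
reversible.

The RWM proposal is of type (I) with $B=\|x-y\|^2$. For $\rho\in(0,1)$, let
$B_\rho=\|x\|^2+\|y\|^2-2\rho^{1/2}\langle x,y\rangle$. The pCN proposal is of
type (II) with $B=B_\rho/(1-\rho)$. The MpCN proposal
\[
 x^*\leftarrow\rho^{1/2}x+(1-\rho)^{1/2}\|x\|\,w/\chi_d,\qquad w\sim N_d(0,I_d),
\]
is of type (III) with $B=B_\rho$ and $\nu=d$. The shape need not be constant.
For example, $B=\|x-y\|^2+\|x\|^2\|y\|^2-\langle x,y\rangle^2$ gives a
position-dependent random walk, with $\mu(x)=x$ and
$A(x)=(1+\|x\|^2)I_d-xx^\top$, which is reversible for every noise.

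\subsection{Classification}\label{sec:class}

\begin{proposition}\label{pro:class}
Every non-degenerate reversible elliptical proposal is of type (I), (II) or
(III).
\end{proposition}

Fix such a proposal. The measure $\tilde\Pi=\tilde\Pi Q$ has a density $m$,
which is positive and finite almost everywhere, and $m(x)q(x,y)=m(y)q(y,x)$
almost everywhere. Fixing a suitable $y$ shows that $m$ has a positive
continuous version, for which the identity holds on all of $D\times D$. With
$F=-\log g$ and $u=-\log(m\det A^{1/2})$, it reads
\begin{equation}\label{eq:balance}
 h(x,y):=F(S(x,y))+u(x)=F(S(y,x))+u(y).
\end{equation}
If $u$ is constant, then $S$ is symmetric, and this will give type (I).
\emph{In the four lemmas below we assume that $u$ is not constant.} Their aim
is to show that the positive function
\[
 \psi(s)=1/F'(s)\qquad(s>0)
\]
is affine. For this purpose, if $\mu$ is constant, we may delete its value from
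$D$. Then the open set
\[
 U_x=\{y\in D;\ y\ne\mu(x),\ \mu(y)\ne x\}
\]
is non-empty for each $x\in D$, and so $u$ is of class $C^3$ by
\eqref{eq:balance}. Let $T_x(y)=\nabla_xS(x,y)$. Its components are the
polynomials
\begin{equation}\label{eq:T}
 T_{x,i}(y)=z^\top\partial_iA(x)z-2\,\partial_i\mu(x)^\top A(x)z,
 \qquad z=y-\mu(x).
\end{equation}
Differentiating \eqref{eq:balance} in $x$, we find that for $y\in U_x$,
\begin{equation}\label{eq:parallel}
 T_x(y)+\psi(S(x,y))\nabla u(x)\quad\text{is a positive multiple of}\quad
 A(y)(x-\mu(y)).
\end{equation}

\begin{lemma}\label{lem:O}
The open set $O$ of points $x\in D$ such that $T_x(\cdot)\wedge\nabla u(x)$ does
not vanish identically is non-empty.
\end{lemma}

\begin{proof}
Suppose that $O$ is empty. Since $D$ is connected, $\nabla u\ne0$ on a
non-empty open set. For $x$ in this set, $A(y)(x-\mu(y))$ is a multiple of
$\nabla u(x)$ for every $y\in D$. This follows from \eqref{eq:parallel} if
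$y\in U_x$, is trivial if $\mu(y)=x$, and extends to $y=\mu(x)$ by continuity.
Hence, for $y,y'\in D$,
\[
 A(y)(x-\mu(y))\wedge A(y')(x-\mu(y'))=0
\]
for $x$ in an open set, and so for all $x\in\R^d$. In the variable
$v=A(y)(x-\mu(y))$ this is $v\wedge(Mv+v_0)=0$, where $M=A(y')A(y)^{-1}$ and
$v_0=A(y')(\mu(y)-\mu(y'))$. As $d\ge2$, the linear terms give $v_0=0$, and the
quadratic terms show that $M$ is scalar. Thus $Q$ is degenerate, a
contradiction.
\end{proof}

For each $x\in O$ we fix a vector $\eta_x\perp\nabla u(x)$ such that the
polynomial $t_x=\langle\eta_x,T_x\rangle$ is non-zero. By \eqref{eq:T}, $t_x$
has degree at most two and vanishes at $\mu(x)$.

The next lemma recovers the centre and the shape at $y$ from three derivatives
of $h(\cdot,y)$ at a single point.

\begin{lemma}\label{lem:jet}
Fix $x\in D$. On $U_x$, each entry of $\mu(y)$ and of $A(y)/\tr A(y)$ is a
quotient of two polynomials in
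\[
 y,\quad F'(S(x,y)),\quad F''(S(x,y)),\quad F'''(S(x,y)),
\]
whose denominator does not vanish on $U_x$.
\end{lemma}

\begin{proof}
Let $n$, $H$ and $(h_{ijk})$ be the first three derivatives of $h(\cdot,y)$ at
$x$. By the first expression in \eqref{eq:balance}, they are polynomials of the
stated kind. Now compute them from the second expression, in which
$S(y,\cdot)$ is quadratic. Put $s=S(y,x)$, $M=2F'(s)A(y)$ and
$\theta=F''(s)/F'(s)^2$. Then
\begin{gather*}
 n=M(x-\mu(y))\ne0,\qquad H=M+\theta nn^\top,\\
 h_{ijk}=\theta(M_{ij}n_k+M_{ik}n_j+M_{jk}n_i)+\frac{F'''(s)}{F'(s)^3}n_in_jn_k.
\end{gather*}
The matrix $\Theta=\|n\|^2I_d-nn^\top$ is non-zero and positive semidefinite,
and $\Theta n=0$. Therefore
\[
 \tr(\Theta H)=\tr(\Theta M)>0,\qquad
 \sum_{i,j,k}\Theta_{ij}h_{ijk}n_k=\theta\|n\|^2\tr(\Theta H).
\]
This expresses $\theta$ in the required form. The same then holds for
$M=H-\theta nn^\top$, for the shape $M/\tr M$, and for $\mu(y)=x-M^{-1}n$.
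\end{proof}

\begin{lemma}\label{lem:rational}
The function $\psi$ is rational on $(0,\infty)$.
\end{lemma}

\begin{proof}
It is enough to prove that $\psi$ agrees with a rational function near each
$s_0>0$. Take $x_2\in O$, and take $x_1\in D$ at which the centre or the shape
differs from that at $x_2$. Write $S_j=S(x_j,\cdot)$, and let $E$ be the
ellipsoid $\{S_2=s_0\}$. A polynomial of degree at most two which vanishes on
$E$ is a constant multiple of $S_2-s_0$. Hence $S_1$ is not constant on $E$.
Also $t_{x_2}$ does not vanish identically on $E$, because it is non-zero and
vanishes at the centre of $E$. Since $E$ is a connected analytic manifold,
there is $y_0\in E\cap D$ with
\[
 t_{x_2}(y_0)\ne0,\qquad\nabla S_1(y_0)\wedge\nabla S_2(y_0)\ne0.
\]
After moving $x_1$ slightly, we may assume $y_0\in U_{x_1}$. We also have
$y_0\in U_{x_2}$. Otherwise $\mu(y_0)=x_2$, so that $h(\cdot,y_0)$ is minimal at
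$x_2$, whereas its derivative there in the direction $\eta_{x_2}$ is
$F'(s_0)t_{x_2}(y_0)\ne0$.

Let $v(y)=A(y)(x_2-\mu(y))/\tr A(y)$. By \eqref{eq:parallel}, near $y_0$,
\[
 \psi(S_2(y))\nabla u(x_2)
 =\frac{t_{x_2}(y)}{\langle\eta_{x_2},v(y)\rangle}\,v(y)-T_{x_2}(y).
\]
Apply Lemma \ref{lem:jet} at $x_1$ to $v$. It shows that, near $y_0$, the
restriction of $\psi(S_2(y))$ to each level set of $S_1$ is a rational function
of $y$.

Now restrict $S_1$ and $S_2$ to the plane through $y_0$ spanned by their
gradients at $y_0$. Choose affine coordinates $(z_1,z_2)$ on it such that
$S_1=s_*+z_1^2+z_2^2$ for a constant $s_*$. Let $(r_0,\vartheta_0)$ be the
polar coordinates of $y_0$, and define the Laurent polynomial $f_r$ by
$f_r(e^{i\vartheta})=S_2(r\cos\vartheta,r\sin\vartheta)$. We have $r_0>0$ and
$\partial_\vartheta S_2\ne0$ at $y_0$. So, for all $r$ near $r_0$, the map
$f_r$ sends a small arc about $e^{i\vartheta_0}$ diffeomorphically onto a
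neighbourhood of $s_0$, and on this arc $\psi\circ f_r$ is a rational function
$\varphi_r$. Thus, near $s_0$,
\[
 \psi=\varphi_r\circ f_r^{-1}
\]
for a branch of $f_r^{-1}$. In particular $\psi$ is there a branch of an
algebraic function, and this function does not depend on $r$.

Suppose that this algebraic function has a branch point $s\in\mathbb C$. Since
$f_r$ is real and non-constant on the unit circle, it has poles at both $0$ and
$\infty$. All branches of $f_r^{-1}$ are therefore holomorphic at $s$, unless
$s$ is the value of $f_r$ at a critical point in $\mathbb C\setminus\{0\}$. So
$s$ is such a value for every $r$ near $r_0$. It follows that $S_1$ takes all
the corresponding values $s_*+r^2$ on the algebraic set
\[
 \{z\in\mathbb C^2;\ S_2(z)=s,\ \nabla S_1(z)\wedge\nabla S_2(z)=0\}.
\]
This set consists of finitely many points and components of the conic
$\{S_2=s\}$. As $\nabla S_2$ vanishes at only one point, the derivative of
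$S_1$ along such a component is zero. Hence $S_1$ takes finitely many values on
the set, a contradiction. Finally, an algebraic function with no branch point
in $\mathbb C$ is single-valued by the monodromy theorem, and so is rational.
\end{proof}

\begin{lemma}\label{lem:affine}
The function $\psi$ is affine.
\end{lemma}

\begin{proof}
Write $\psi=\psi_1/\psi_0$ with coprime real polynomials, where $\psi_0$ is
monic of degree $k$. Since $g(s)\to0$ as $s\to\infty$, we have
$\int_1^\infty\dif s/\psi(s)=\infty$, and so $\deg\psi_1\le k+1$. Let $\kappa$
be the coefficient of $s^{k+1}$ in $\psi_1$. We suppose that $k\ge1$ and derive
a contradiction.

\emph{Step 1: reduction to polynomials.} By Sard's theorem, almost every
$x\in D$ is a regular value of $\mu$, and for such $x$ the complement of $U_x$
is countable. By Lemmas \ref{lem:jet} and \ref{lem:rational}, the centre and
the shape are therefore rational functions. Choose a non-zero polynomial $\tau$
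such that
\[
 \tilde A=\tau A/\tr A,\qquad\tilde b=\tilde A\mu
\]
have polynomial entries. Define two vectors of polynomials in $y$,
\[
 N_x(y)=\tilde A(y)x-\tilde b(y),\qquad
 W_x(y)=\psi_0(S(x,y))T_x(y)+\psi_1(S(x,y))\nabla u(x).
\]
By \eqref{eq:parallel}, $N_x\wedge W_x=0$ identically, and $W_x$ has no zero in
$U_x$.

We distinguish two cases.
\begin{itemize}
\item[(a)] The shape is not constant. Let $O_1$ be the subset of $O$ on which
its derivative is non-zero.
\item[(b)] The shape is constant. Working from the start in suitable linear
coordinates, we may assume that $A(x)=a(x)I_d$ and that the first component
$\mu_1$ is not constant. Let $O_1=\{x\in O;\ \nabla\mu_1(x)\ne0\}$.
\end{itemize}
The set $O_1$ is open, and it is non-empty by rationality. By \eqref{eq:T},
$S(x,\cdot)$ does not divide $T_x$ if $x\in O_1$.

\emph{Step 2: if $x\in O_1$ is a regular value of $\mu$, then $N_x$ is a
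polynomial multiple of $W_x$.} Since $N_x\wedge W_x=0$, it is enough to show
that the components of $W_x$ have no common factor in $\R[y]$. Suppose that
$\gamma$ is an irreducible common factor, and write $S=S(x,\cdot)$. If $\gamma$
divided $\psi_0(S)$, it would also divide $\psi_1(S)$, contrary to B\'ezout's
identity. Since $\langle\eta_x,W_x\rangle=\psi_0(S)t_x$, it follows that
$\gamma$ divides $t_x$.

The real zeros of $\gamma$ lie outside $U_x$, so they are countable. As
$d\ge2$, $\gamma$ is not of degree one, and hence is a constant multiple of
$t_x$. Thus $\gamma$ vanishes at $\mu(x)$, and by the implicit function theorem
so does its gradient. In other words, $\gamma$ is a quadratic form in
$z=y-\mu(x)$. It therefore divides each homogeneous part of $W_x$ in $z$.

The part of degree zero gives $\psi_1(0)=0$, whence $\psi_0(0)\ne0$. The part
of degree one shows that $T_x$ has no linear term. The part of degree two then
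gives
\begin{equation}\label{eq:mod}
 T_x\equiv-\lambda S\nabla u(x)\pmod\gamma,\qquad\lambda=\psi_1'(0)/\psi_0(0).
\end{equation}
Substituting this in $W_x$, we see that $\gamma$ divides
$\psi_1(S)-\lambda S\psi_0(S)$. This is a non-zero polynomial in $S$, because
$k\ge1$ and $\psi_0,\psi_1$ are coprime. Taking homogeneous parts again,
$\gamma$ divides a power of $S$, and so is a constant multiple of $S$. By
\eqref{eq:mod}, $S$ divides $T_x$, which is impossible for $x\in O_1$.

\emph{Step 3: case (a).} The degree of $W_x$ in $y$ is at most $2k+2$, and its
part of that degree has components
\[
 (y^\top A(x)y)^k\;y^\top\{\partial_iA(x)+\kappa\,\partial_iu(x)A(x)\}y.
\]
For $x\in O_1$ these are not all zero. By Step 2, $y^\top A(x)y$ divides the
highest homogeneous part of $N_x$, for almost every $x\in O_1$. Let $\ell$ be
the largest degree of an entry of $\tilde A$ or $\tilde b$, and let
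$\tilde A^\circ$ and $\tilde b^\circ$ be the parts of degree $\ell$. For each
$x$, the vector $\tilde A^\circ(y)x-\tilde b^\circ(y)$ is either zero or the
highest part of $N_x$. Choose a component $\Lambda(x,y)$ of it which is not the
zero polynomial. Let $\hat A$ be $\tilde A$ divided by the greatest common
divisor of its entries. Then $y^\top\hat A(x)y$ divides $\Lambda(x,\cdot)$ for
almost every $x\in O_1$.

Divide $\Lambda$ by $y^\top\hat A(x)y$ as polynomials in $y_1$. The remainder
is rational in $x$ and vanishes for $x$ in a set of positive measure, so it is
zero. By Gauss's lemma, $y^\top\hat A(x)y$ divides $\Lambda$ in $\R[x,y]$. But
$\Lambda$ is affine in $x$, and hence so is $\hat A$.

The matrix $\hat A(x)$ is positive or negative definite for $x$ in a dense set,
and so it is semidefinite everywhere. Let it be definite at $x_0$, and fix $x$.
The matrix $\hat A(x_0)^{-1}(\hat A(x)-\hat A(x_0))$ is diagonalizable with
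real eigenvalues $\lambda_i$. Semidefiniteness at $x_0+t(x-x_0)$ says that no
two of the numbers $1+t\lambda_i$ have opposite signs. Since this holds for all
$t\in\R$, the $\lambda_i$ are equal. Thus $\hat A(x)$ is a multiple of
$\hat A(x_0)$, and the shape is constant. This is a contradiction.

\emph{Step 4: case (b).} Use $\zeta=y_1+iy_2$, $\zeta'=y_1-iy_2$ and
$y_3,\dots,y_d$ as independent variables, and put $\omega=\mu_1+i\mu_2$. Then
\[
 S(x,y)=a(x)\Big\{(\zeta-\omega(x))(\zeta'-\bar\omega(x))
 +\sum_{j\ge3}(y_j-\mu_j(x))^2\Big\}.
\]
The degree of $W_x$ in $\zeta'$ is at most $k+1$, and the coefficient of
$\zeta'^{\,k+1}$ is
\[
 a^k(\zeta-\omega)^k\{(\zeta-\omega)(\nabla a+\kappa a\nabla u)-a\nabla\omega\}.
\]
It is non-zero for $x\in O_1$. By Step 2, $\zeta-\omega(x)$ divides the leading
coefficient of $N_x$ in $\zeta'$, for almost every $x\in O_1$. Write
$\tilde A=\tilde aI_d$. Let $\tilde a^\circ$ and $\tilde b^\circ$ now be the
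coefficients of the highest power of $\zeta'$ which occurs in the pair
$(\tilde a,\tilde b)$. Fix $y_3,\dots,y_d$ so that
$(\tilde a^\circ,\tilde b^\circ)$ is non-zero as a polynomial in $\zeta$. Then
\[
 \tilde a^\circ(\omega(x))\,x=\tilde b^\circ(\omega(x))
\]
for almost every $x\in O_1$, and so for all $x\in O_1$. Since $\omega$ takes
infinitely many values on $O_1$, we have $\tilde a^\circ(\omega(x))\ne0$ at
some point of $O_1$. Near that point $x=f(\omega(x))$, where
$f=\tilde b^\circ/\tilde a^\circ$ is holomorphic. Differentiation gives
$I_d=f'(\omega)\nabla\omega^\top$. The right-hand side has rank at most one,
which contradicts $d\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:class}]
What remains is the usual argument for conditionals in a prescribed family
\citep{ACS}. Let $B$ be a symmetric function on $D\times D$ which is a
polynomial of degree at most two in $y$ for each $x$. By interpolation,
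$B(x,y)=\sum_jB(y^{(j)},x)e_j(y)$ for fixed points $y^{(j)}\in D$ and fixed
polynomials $e_j$ of degree at most two. Hence $B$ is a symmetric biquadratic.

If $u$ is constant, this applies to $B=S$, and gives type (I). Otherwise
$\psi(s)=\kappa_0+\kappa s$ by Lemma \ref{lem:affine}. Here
$\kappa_0,\kappa\ge0$ because $\psi>0$, and $\kappa_0>0$ because $F(0)$ is
finite. If $\kappa=0$, then $F$ is affine, and $B=2h$ gives type (II). If
$\kappa>0$, then $g(s)\propto(\kappa_0+\kappa s)^{-1/\kappa}$, and
integrability gives $1/\kappa=(d+\nu)/2$ with $\nu>0$. Then $B=\exp(\kappa h)$
gives type (III).
\end{proof}

From now on the noise and $\Sigma$ are normalized as in the table of Section
\ref{sec:def}.

\subsection{Random walk property}\label{sec:rw}

Following \citet{K17}, we say that $Q$ has the \textbf{random-walk property}
with respect to $\log\|x\|^2$ if the law of $\log\|x^*\|^2-\log\|x\|^2$ is
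symmetric and is the same for all $x\in D\setminus\{0\}$. This is a condition
on the norm only. Together with reversibility it determines the whole proposal,
including the noise.

\begin{proposition}\label{pro:rw}
A non-degenerate reversible elliptical proposal has the random-walk property
with respect to $\log\|x\|^2$ if and only if it is
\[
 x^*\leftarrow\rho^{1/2}Ux+(1-\rho)^{1/2}\|x\|\,w/\chi_d,\qquad w\sim N_d(0,I_d),
\]
for some $\rho\in(0,1)$ and some symmetric orthogonal matrix $U$.
\end{proposition}

\begin{proof}
The matrix $U$ does not affect the law of $\|x^*\|$, so the ``if'' part is the
random-walk property of MpCN \citep[Proposition 2.1]{K17}.

Conversely, suppose that the law of $Z=\|x^*\|/\|x\|$ does not depend on $x$
and equals that of $1/Z$. By symmetry of $w$, the event
$\|x^*\|\ge\|\mu(x)\|$ has probability at least $1/2$, and so does the event
$\|x^*\|\ge\|\Sigma(x)^{1/2}w\|$, conditionally on $\{w,-w\}$. Therefore
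\begin{equation}\label{eq:linear}
 \|\mu(x)\|\le C\|x\|,\qquad\Sigma(x)\le C\|x\|^2I_d.
\end{equation}
So $\Sigma^{-1}$ is unbounded near the origin. This excludes types (I) and
(II), in which it is a polynomial. Hence $Q$ is of type (III), and as
$\epsilon\to0$,
\begin{equation}\label{eq:tails}
 \mathbb P(Z<\epsilon)\sim C\,q(x,0)\|x\|^d\epsilon^d,\qquad
 \mathbb P(Z>1/\epsilon)\sim
 C'\,\frac{\mathbb E\|\Sigma(x)^{1/2}N\|^\nu}{\|x\|^\nu}\,\epsilon^\nu,
\end{equation}
where $N\sim N_d(0,I_d)$ and the constants do not depend on $x$. Thus $\nu=d$,
and both coefficients are independent of $x$.

By \eqref{eq:linear}, $\mu(x)\to0$ and $c(x)I_d=G(x)\Sigma(x)\to0$ as $x\to0$.
Hence $B(0,y)=y^\top G(0)y$. The matrix $G(0)$ is positive definite, because
$B(x,0)\ge c(x)>0$ on $D$. The constancy of $q(x,0)\|x\|^d$ now reads
\begin{equation}\label{eq:det}
 \det G(x)\,c(x)^d\,\|x\|^{2d}=C\,(x^\top G(0)x)^{2d}.
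\end{equation}

Next we show that $\Sigma(x)\ge\delta\|x\|^2I_d$. Otherwise, by
\eqref{eq:linear}, along some sequence of points $x$ the law of $x^*/\|x\|$
converges to a Student law on an affine subspace of dimension $j<d$ (a point
mass if $j=0$). The norm of the limit has the law of $Z$. If the subspace
misses the origin, then $\mathbb P(Z<\epsilon)=0$ for small $\epsilon$. If it
contains the origin, then $\mathbb P(Z<\epsilon)\ge\delta\epsilon^j$ for small
$\epsilon$. Both contradict \eqref{eq:tails}.

It follows that $c^d/\det G=\det\Sigma\asymp\|x\|^{2d}$. Together with
\eqref{eq:det}, this gives $c\asymp\|x\|^2$. So the polynomial
$G=c\,\Sigma^{-1}$ is bounded, and hence constant. The second coefficient in
\eqref{eq:tails} then shows that $c(x)/\|x\|^2$ is constant, and \eqref{eq:det}
shows that $G$ is scalar. Rescale $B$ so that $G=I_d$.

The polynomial $B-\|x\|^2-\|y\|^2$ is symmetric, affine in $y$, and zero at
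$x=0$. It therefore equals $-2x^\top Ly$ with $L$ symmetric. Thus $\mu(x)=Lx$
and $c(x)=x^\top(I_d-L^2)x$, so that $L^2=\rho I_d$ with $\rho\in[0,1)$. Since
$Q$ is non-degenerate, $\rho>0$.
\end{proof}

\section{Ergodicity}\label{sec:erg}

We now go through the classification and ask which proposals can cope with
polynomial tails. Section \ref{sec:nec} proves that the form
\eqref{eq:student} is necessary, and Section \ref{sec:suf} that it is
sufficient.

Let $\Pi(\dif x)=\pi(x)\dif x$ have a positive continuous density, and let $P$
be the MH kernel with proposal $Q$. Its accepted moves have the density
$p(x,y)=J(x,y)/\pi(x)$, where
\[
 J(x,y)=\min\{\pi(x)q(x,y),\ \pi(y)q(y,x)\}.
\]
We call $P$ \textbf{geometrically ergodic} if there is $r<1$ such that
$\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}=O(r^n)$ for almost every $x$. Since $P$ is
$\Pi$-reversible and irreducible, this holds if and only if $P$ has norm less
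than one on the mean-zero functions in $L^2(\Pi)$ \citep{RR,RT01}. For
$\varepsilon=\pm1$, put
\[
 \mathcal E_\varepsilon(f)
 =\frac12\iint J(x,y)\{f(x)-\varepsilon f(y)\}^2\dif x\dif y.
\]
In $L^2(\Pi)$ we have $\langle f,(I-P)f\rangle=\mathcal E_1(f)$ and
$\langle f,(I+P)f\rangle\ge\mathcal E_{-1}(f)$. Taking indicator functions, we
see that geometric ergodicity implies
\begin{equation}\label{eq:conductance}
 \inf_{0<\Pi(\Omega)\le1/2}\frac{J(\Omega)}{\Pi(\Omega)}>0,\qquad
 J(\Omega):=\int_\Omega\int_{\Omega^c}J(x,y)\dif y\dif x.
\end{equation}

\subsection{Necessary condition for ergodicity}\label{sec:nec}

\begin{proposition}\label{pro:nec}
Let $Q$ be a non-degenerate reversible elliptical proposal such that the
condition number of $\Sigma(x)$ is $o(\|x\|^2)$. If $P$ is geometrically ergodic
for every target $\pi_\alpha$, $\alpha>d$, then $Q$ has the form
\eqref{eq:student} in suitable affine coordinates.
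\end{proposition}

By Proposition \ref{pro:class}, $Q$ is generated by a symmetric biquadratic. We
first remove its terms of degree three and four.

\begin{lemma}\label{lem:G}
Under the assumptions of Proposition \ref{pro:nec}, $G$ is constant.
\end{lemma}

\begin{proof}
The matrix $G$ is positive semidefinite on $\R^d$, and so is its homogeneous
quadratic part $G_2$. If $v^\top G_2(x)v=0$, then $t\mapsto v^\top G(tx)v$ is
affine and non-negative on $\R$, and hence constant. This has two consequences.
If $G_2\equiv0$, then $G$ is constant. If $G_2(x)$ is non-zero and singular for
some $x$, then the condition number of $\Sigma(tx)$ is at least $\delta t^2$
for large $t$, which is excluded.

Suppose that $G$ is not constant. Then $G_2$ is positive definite somewhere,
and $G(x)\ge\delta\|x\|^2I_d$ for all large $x$ in an open cone $V$. Since
$b(x)$ and $B(x,0)$ are $O(\|x\|^2)$ and $c(x)\le B(x,0)$, both $\mu$ and
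$\Sigma$ are bounded on $\Omega_R=\{x\in V;\ \|x\|>R\}$ for large $R$.

Given $\epsilon>0$, choose $K$ with $\mathbb P(\|w\|^2>K)<\epsilon$. The pairs
with $S(x,y)>K$ contribute at most $\epsilon\Pi(\Omega_R)$ to $J(\Omega_R)$.
For the other pairs, $\|y\|\le K'$ with $K'$ independent of $R$, and in type
(I) also $S(y,x)\le K$. Let $\hat w=w1_{\{\|w\|^2\le K\}}$ in type (I), and let
$\hat w=w$ otherwise. By the bound $J(x,y)\le\pi(y)q(y,x)$ and Markov's
inequality, for $\beta>0$,
\[
 J(\Omega_R)\le\epsilon\Pi(\Omega_R)+CR^{-\beta}\int_{\|y\|\le K'}
 \mathbb E\|\mu(y)+\Sigma(y)^{1/2}\hat w\|^\beta\dif y.
\]
The entries of $\mu$ and $\Sigma$ are polynomials divided by $(\det G)^2$. If
$f$ is a non-zero polynomial, then $|f|^{-\beta}$ is locally integrable
whenever $\beta\deg f<1$. (Rotate so that $y_1^{\deg f}$ occurs in $f$, factorize
in $y_1$, and use H\"older's inequality.) Also $\hat w$ is bounded, Gaussian or
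Student. Hence the integral is finite for some $\beta>0$ which depends only on
$Q$.

Take $\alpha\in(d,d+\beta)$. Since $\Pi(\Omega_R)\asymp R^{d-\alpha}$, we get
$\limsup_{R\to\infty}J(\Omega_R)/\Pi(\Omega_R)\le\epsilon$. As $\epsilon$ is
arbitrary, this contradicts \eqref{eq:conductance}.
\end{proof}

The remaining cases fail for one of two known reasons: the increments of the
norm are tight \citep{JT}, or the rejection probability approaches one
\citep{RT96}. These are the two obstructions used in \citet{K17}. We check them
directly.

\begin{proof}[Proof of Proposition \ref{pro:nec}]
By Lemma \ref{lem:G} we may choose linear coordinates in which $G=I_d$. The
targets still satisfy $\pi(x)\asymp(1+\|x\|)^{-\alpha}$. By symmetry of $B$,
\[
 B(x,y)=\|x\|^2+\|y\|^2-2x^\top Ly-2b_0^\top(x+y)+c_0
\]
with $L$ symmetric. Thus $\mu(x)=Lx+b_0$, and the quadratic part of $c(x)$ is
$x^\top(I_d-L^2)x$. Let $\epsilon>0$ be arbitrary.

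Suppose first that $L^2=I_d$ and that $\Sigma$ is constant. Then
$|\|x^*\|-\|x\||\le\|b_0\|+C\|w\|$. For $\Omega_R=\{\|x\|>R\}$ and a large $K$
independent of $R$,
\[
 J(\Omega_R)\le\epsilon\Pi(\Omega_R)+\Pi(R<\|x\|\le R+K)
 =(\epsilon+O(R^{-1}))\,\Pi(\Omega_R).
\]
This contradicts \eqref{eq:conductance}. In particular type (I) is excluded,
since $c=0$ forces $L^2=I_d$.

If $Q$ is of type (II), then $L$ must therefore have a unit eigenvector $e$
with eigenvalue $\lambda\ne\pm1$. Let $\Omega_R$ be the unit ball about $Re$.
If $x\in\Omega_R$ and $S(x,y)\le K$, then $y=\lambda Re+O(1)$ and
$x-\mu(y)=(1-\lambda^2)Re+O(1)$, so that $q(y,x)\le Ce^{-\delta R^2}$. Hence,
for large $K$,
\[
 J(\Omega_R)\le\epsilon\Pi(\Omega_R)+Ce^{-\delta R^2}.
\]
Since $\Pi(\Omega_R)\asymp R^{-\alpha}$, this again contradicts
\eqref{eq:conductance}.

So $Q$ is of type (III), and $B$ is a non-negative quadratic polynomial on
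$\R^{2d}$. It is convex and attains its minimum, and by symmetry it does so at
a point $(x_0,x_0)$. Moving the origin to $x_0$ gives $b_0=0$ and $c_0\ge0$.
Then $c(x)=c_0+x^\top(I_d-L^2)x$, so $L^2\le I_d$. If $L^2=I_d$, then $\Sigma$
is constant, which has been excluded.
\end{proof}

\subsection{Ergodicity for heavy-tailed targets}\label{sec:suf}

\begin{definition}\label{def:heavy}
A positive continuous probability density $\pi$ on $\R^d$ is in the
\textbf{heavy-tailed class} if $\pi(x)\asymp\ell(\|x\|)$, where $\ell$ is
positive and continuous on $[0,\infty)$ and is regularly varying with index
$-\alpha<-d$.
\end{definition}

This class contains the densities $\pi_\alpha$ and the symmetrically regularly
varying densities with $\alpha>d$ of \citet{K17}. It does not require
asymptotic spherical symmetry. By Potter's bounds \citep[Theorem 1.5.6]{BGT},
it is invariant under affine changes of coordinates, and its members have the
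following two properties.
\begin{itemize}
\item[(H1)] For each $K$ there is $C$ such that $\pi(x)\le C\pi(y)$ whenever
$1+\|y\|\le K(1+\|x\|)$.
\item[(H2)] There are $\lambda_2>1$ and $R>0$ such that
$8\lambda_2^d\pi(x)\le\pi(x/\lambda_2)$ for $\|x\|>R$.
\end{itemize}

\begin{proposition}\label{pro:suf}
If $Q$ is an elliptical proposal of the form \eqref{eq:student}, then $P$ is
geometrically ergodic for every target in the heavy-tailed class.
\end{proposition}

The drift argument of \citet{K17} uses the random-walk property, which these
proposals do not have in general (Proposition \ref{pro:rw}). We use the
following lemma instead. It controls both ends of the spectrum, which is needed
because $L$ may have negative eigenvalues.

\begin{lemma}\label{lem:gap}
Let $\Omega_0,\Omega_1,\Omega_2$ be a measurable partition of $D$, where
$\Omega_0$ is compact and of positive measure. Suppose that there are
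invertible matrices $M_1,M_2$ and $\delta>0$ such that, for $i=1,2$ and almost
every $x\in\Omega_i$,
\begin{gather}
 8\pi(x)\le|\det M_i|\,\pi(M_ix),\label{eq:gain}\\
 \int\min\{p(x,y),p(M_ix,y)\}\dif y\ge\delta.\label{eq:overlap}
\end{gather}
Then $P$ is geometrically ergodic.
\end{lemma}

\begin{proof}
Fix $f\in L^2(\Pi)$ and $\varepsilon=\pm1$. Put
$e(x)=\int p(x,y)\{f(x)-\varepsilon f(y)\}^2\dif y$, so that
$\int e\,\dif\Pi=2\mathcal E_\varepsilon(f)$. Comparing both $f(x)$ and
$f(M_ix)$ with $\varepsilon f(y)$ and using \eqref{eq:overlap}, we obtain
\[
 f(x)^2\le2f(M_ix)^2+2\{f(x)-f(M_ix)\}^2
 \le2f(M_ix)^2+\frac4\delta\{e(x)+e(M_ix)\}
\]
on $\Omega_i$. By \eqref{eq:gain},
$\int_{\Omega_i}\varphi(M_ix)\Pi(\dif x)\le\frac18\int\varphi\,\dif\Pi$ for
every $\varphi\ge0$. Integrating and summing over $i$ gives
\[
 \int f^2\dif\Pi\le\int_{\Omega_0}f^2\dif\Pi+\frac12\int f^2\dif\Pi
 +C\mathcal E_\varepsilon(f).
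\]
By compactness, $\pi(x)\pi(y)\le CJ(x,y)$ on $\Omega_0\times\Omega_0$.
Therefore
\[
 \Pi(\Omega_0)\int_{\Omega_0}f^2\dif\Pi
 -\varepsilon\Big(\int_{\Omega_0}f\,\dif\Pi\Big)^2\le C\mathcal E_\varepsilon(f).
\]
For $\varepsilon=-1$ the two inequalities give
$\int f^2\dif\Pi\le C\mathcal E_{-1}(f)$. For $\varepsilon=1$ we apply them to
$f$ minus its mean on $\Omega_0$, and get
$\operatorname{Var}_\Pi(f)\le C\mathcal E_1(f)$. Hence $P$ has norm less than
one on the mean-zero functions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:suf}]
Let $\bar x$ be the orthogonal projection of $x$ onto the range of $I_d-L^2$,
which has dimension $n\ge1$. Put
\[
 \sigma(x)^2=c_0+x^\top(I_d-L^2)x\asymp c_0+\|\bar x\|^2.
\]
We may take $D=\{\sigma>0\}$. The proposal density is
\[
 q(x,y)=C\sigma(x)^\nu B(x,y)^{-(d+\nu)/2},\qquad
 B(x,y)=\sigma(x)^2+\|y-Lx\|^2.
\]
The first map enlarges the step size where it is small. For $\lambda_1>1$, let
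\[
 \Omega_1=\{x\in D;\ \lambda_1\|\bar x\|<1+\|x\|\},\qquad
 M_1x=x+(\lambda_1-1)\bar x.
\]
On $\Omega_1$ we have $1+\|M_1x\|\le2(1+\|x\|)$. So (H1) gives
$\pi(x)\le C\pi(M_1x)$, with $C$ independent of $\lambda_1$. Since
$\det M_1=\lambda_1^n$, we can fix $\lambda_1$ so that \eqref{eq:gain} holds.
The second map moves towards the origin. Let
\[
 \Omega_2=\{x\in D\setminus\Omega_1;\ \|x\|>R\},\qquad M_2x=x/\lambda_2.
\]
Here \eqref{eq:gain} is (H2). The remaining set $\Omega_0$ is a compact subset
of $D$, and it has positive measure if $R$ is large.

It remains to check \eqref{eq:overlap}. Let $x\in\Omega_i$ and
$x'\in\{x,M_ix\}$. For both values of $i$,
\[
 \|x'-x\|\le C\sigma(x),\qquad\sigma(x')\asymp\sigma(x),\qquad
 1+\|x'\|\asymp1+\|x\|.
\]
For a small fixed $\epsilon>0$, the set
\[
 Y=\{y;\ \|y-Lx\|\le\sigma(x),\ \|\bar y\|\ge\epsilon\sigma(x)\}
\]
has volume at least $\delta\sigma(x)^d$, because the part removed from the ball
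lies in a slab of width $2\epsilon\sigma(x)$. For $y\in Y$ we have
$B(x',y)\le C\sigma(x)^2$ and $\sigma(y)\ge\delta\sigma(x)$. Hence both
$q(x',y)$ and $q(y,x')$ are at least $\delta\sigma(x)^{-d}$. Moreover
$1+\|y\|\le C(1+\|x'\|)$, so $\pi(y)\ge\delta\pi(x')$ by (H1). Thus
$p(x',y)\ge\delta\sigma(x)^{-d}$ on $Y$ for both choices of $x'$. This proves
\eqref{eq:overlap}, and Lemma \ref{lem:gap} applies.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. Our last result shows that
the growth condition in it is sharp.

\begin{proposition}\label{pro:sharp}
The proposal
\[
 x^*\leftarrow(I_d+xx^\top)^{1/2}\,w/\chi_1,\qquad w\sim N_d(0,I_d),
\]
is non-degenerate and reversible, and its scale matrix has condition number
$1+\|x\|^2$. It is not of the form \eqref{eq:student} in any affine
coordinates, but its MH kernel is geometrically ergodic for every target in the
heavy-tailed class.
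\end{proposition}

\begin{proof}
The proposal is of type (III), with $\nu=1$ and
$B(x,y)=(1+\|x\|^2)(1+\|y\|^2)-\langle x,y\rangle^2$. Its shape is not
constant, unlike that of \eqref{eq:student}. Its density is
\[
 q(x,y)=C(1+\|x\|^2)^{d/2}B(x,y)^{-(d+1)/2}.
\]
We apply Lemma \ref{lem:gap} with $\Omega_1=\emptyset$,
$\Omega_2=\{\|x\|>R\}$ and $M_2x=x/\lambda_2$, so that \eqref{eq:gain} is (H2).
For $x\in\Omega_2$, the set
\[
 Y=\{tx+z;\ 1\le t\le2,\ z\perp x,\ \|z\|\le1\}
\]
has volume proportional to $\|x\|$. For $y=tx+z\in Y$ and $x'\in\{x,M_2x\}$,
\[
 B(x',y)=1+\|x'\|^2+\|y\|^2+\|x'\|^2\|z\|^2\asymp\|x\|^2.
\]
Hence $q(x',y)$ and $q(y,x')$ are at least $\delta/\|x\|$, and by (H1) so is
$p(x',y)$. This proves \eqref{eq:overlap}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnold et~al.(2001)]{ACS}
B.~C. Arnold, E.~Castillo and J.~M. Sarabia.
Conditionally specified distributions: an introduction.
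\emph{Statist. Sci.} 16, 249--274, 2001.

\bibitem[Beskos and Kamatani(2020)]{BK}
A.~Beskos and K.~Kamatani.
MCMC algorithms for posteriors on matrix spaces. arXiv:2008.02906, 2020.

\bibitem[Bingham et~al.(1989)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1989.

\bibitem[Cornish et~al.(2019)]{CVB}
R.~Cornish, P.~Vanetti, A.~Bouchard-C\^ot\'e, G.~Deligiannidis and A.~Doucet.
Scalable Metropolis-Hastings for exact Bayesian inference with large datasets.
arXiv:1901.09881, 2019.

\bibitem[Gelman and Meng(1991)]{GM}
A.~Gelman and X.-L. Meng.
A note on bivariate distributions that are conditionally normal.
\emph{Amer. Statist.} 45, 125--126, 1991.

\bibitem[Grumitt et~al.(2024)]{GKS}
R.~D.~P. Grumitt, M.~Karamanis and U.~Seljak.
Sequential Kalman tuning of the $t$-preconditioned Crank-Nicolson algorithm:
efficient, adaptive and gradient-free inference for Bayesian inverse problems.
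arXiv:2407.07781, 2024.

\bibitem[Immer et~al.(2023)]{ISV}
A.~Immer, C.~Schultheiss, J.~E. Vogt, B.~Sch\"olkopf, P.~B\"uhlmann and A.~Marx.
On the identifiability and estimation of causal location-scale noise models.
\emph{ICML}, 2023. arXiv:2210.09054.

\bibitem[Jarner and Tweedie(2003)]{JT}
S.~F. Jarner and R.~L. Tweedie.
Necessary conditions for geometric and polynomial ergodicity of
random-walk-type Markov chains. \emph{Bernoulli} 9, 559--578, 2003.

\bibitem[Kamatani(2014)]{K18}
K.~Kamatani.
Efficient strategy for the Markov chain Monte Carlo in high-dimension with
heavy-tailed target probability distribution. arXiv:1412.6231, 2014.

\bibitem[Kamatani(2016)]{K17}
K.~Kamatani.
Ergodicity of Markov chain Monte Carlo with reversible proposal.
arXiv:1602.02889, 2016.

\bibitem[Kamatani and Song(2020)]{KS}
K.~Kamatani and X.~Song.
Non-reversible guided Metropolis kernel. arXiv:2005.05584, 2020.

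\bibitem[Kim and Rao(2026)]{KR}
M.~Kim and V.~Rao.
Spectral gap inheritance for Metropolis-Hastings with reversible proposals.
arXiv:2611.02381, 2026.

\bibitem[Livingstone(2015)]{L}
S.~Livingstone.
Geometric ergodicity of the random walk Metropolis with position-dependent
proposal covariance. arXiv:1507.05780, 2015.

\bibitem[Narumi(1923)]{Na}
S.~Narumi.
On the general forms of bivariate frequency distributions which are
mathematically possible when regression and variation are subjected to limiting
conditions. \emph{Biometrika} 15, 1923.

\bibitem[Roberts and Rosenthal(1997)]{RR}
G.~O. Roberts and J.~S. Rosenthal.
Geometric ergodicity and hybrid Markov chains.
\emph{Electron. Comm. Probab.} 2, 13--25, 1997.

\bibitem[Roberts and Tweedie(1996)]{RT96}
G.~O. Roberts and R.~L. Tweedie.
Geometric convergence and central limit theorems for multidimensional Hastings
and Metropolis algorithms. \emph{Biometrika} 83, 95--110, 1996.

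\bibitem[Roberts and Tweedie(2001)]{RT01}
G.~O. Roberts and R.~L. Tweedie.
Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov
chains. \emph{J. Appl. Probab.} 38A, 37--41, 2001.

\bibitem[Tran et~al.(2013)]{TPK}
M.-N. Tran, M.~K. Pitt and R.~Kohn.
Adaptive Metropolis-Hastings sampling using reversible dependent mixture
proposals. arXiv:1305.2634, 2013.

\bibitem[Weiss(1975)]{W}
G.~Weiss.
Time-reversibility of linear stochastic processes.
\emph{J. Appl. Probab.} 12, 831--836, 1975.

\end{thebibliography}
\end{document}
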